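# Almost Full Revelation in Uniformly Random Cheap Talk Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cheap talk, an informed *sender* sends a costless, non-binding signal to a *receiver*, who then acts. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that the sender-optimal equilibrium of a finite cheap talk game is NP-hard to approximate. We ask what the equilibria of a *typical* finite game can achieve.

We consider $n$ equally likely states and $m$ actions, with all utilities independent and uniform on $[0,1]$. Suppose that $n^c\le m\le 2^{\sqrt n}$ for a fixed $c>0$. We prove that, with probability tending to one, some exact equilibrium almost reveals all but a vanishing fraction of the states and gives both players utility $1-o(1)$. In the same games, equilibria in which either player uses a pure strategy give the receiver only $\frac12+o(1)$. We also prove that if $m\to\infty$ and $\log m=o(n)$, then for every fixed $\varepsilon>0$, with probability tending to one, an equilibrium giving the sender at least $1-\varepsilon$ can be found with polynomially many arithmetic operations.

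## 1 Introduction

How much can one agent credibly tell another when their preferences have nothing to do with each other? Since Crawford and Sobel [8], the informativeness of *cheap talk* has been tied to the alignment of the players' interests. Known routes to nearly full revelation rely on structure, such as a small bias [15], a second sender [3], or many similar issues that can be ranked [6].

Babichenko, Talgam-Cohen, Xu and Zabarnyi [1] study cheap talk without such structure. A game in their *normal form* consists of a prior and two arbitrary utility matrices. They show that it is NP-hard to approximate the sender's best equilibrium utility, and to decide whether the receiver can gain from communication at all. Their hard instances are carefully engineered, and they leave open what most pairs of matrices allow.

At first sight, most pairs allow very little. Suppose that the two matrices are independent. A receiver who learns the state plays his favorite action, which is a random action from the sender's point of view. She will almost always prefer to report another state. *This paper shows that in large uniformly random games, a very small amount of ambiguity makes honest reporting an exact equilibrium behavior in almost all states.*

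### 1.1 Our Model and Results

We use the model of [1] with $n$ states, $m$ actions and a uniform prior. All $2nm$ utilities are independent and uniform on $[0,1]$.

We begin with a benchmark. If $\log m=o(n)$, then with high probability every equilibrium in which one of the players does not randomize gives the receiver $\frac12+o(1)$ (Proposition 2.1). He gets as much without any communication.

Our main result shows that randomization changes the answer (Theorem 3.1). Suppose that $n^c\le m\le2^{\sqrt n}$, a range that includes square games. With high probability, there is an equilibrium in which all but a vanishing fraction of the states have a signal of their own. After such a signal, the receiver assigns probability at least $1-m^{-1/2}$ to the corresponding state. Both players get $1-o(1)$, so neither commitment nor mediation could help either of them by more than $o(1)$. The equilibrium can be found in quasi-polynomial time.

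All incentive constraints hold exactly, and this is the source of the difficulty. A receiver who only had to respond approximately optimally could simply choose, in each state, an action that both players like.

Our second result concerns the sender alone (Theorem 4.1). It requires only $m\to\infty$ and $\log m=o(n)$. For each fixed $k\geq 2$, her best equilibrium utility with $k$ signals converges in probability to $k/(k+1)$. She could do no better, asymptotically, if she dictated the response to each signal. The equilibria can be found in polynomial time. Thus her problem has an approximation scheme on these random instances, although it has none in the worst case unless P = NP [1].

### 1.2 Our Techniques

To give a state $\omega$ its own signal, we let $d$ other states, called *helpers*, send that signal with tiny probabilities. Two linear systems must then have suitable solutions.

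1. The helpers' probabilities must make the receiver indifferent among $d+1$ actions, all nearly optimal for him at $\omega$.
2. His lottery over these actions must make each helper indifferent between this signal and a common default signal.

The lottery must also attract $\omega$ and repel all remaining states. Singling out $\omega$ costs a factor of about $1/n$ in the expected number of solutions. However, each linear system contributes a random determinant of order $d^{d/2}$. The expected number of solutions is therefore about $d^d/n$, which is large for a suitable $d=\Theta(\log n/\log\log n)$. A second moment argument shows that solutions exist. The default signal fixes the helpers' utilities in advance, so the signals can be built separately and then combined.

Theorem 4.1 uses a different argument. Kakutani's theorem produces ties among the receiver's best responses. A symmetry argument then finds a menu for which the tied actions are the ones on the menu.

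### 1.3 Related Literature

**Random sender–receiver games.** The closest work is by Kamenica and Lin [10]. They ask how often the commitment power of Bayesian persuasion [9] has exactly zero value. For independent atomless preferences, they show that this probability tends to $m^{-m}$ as the number of states grows. With many actions, commitment therefore almost always has some value. Theorem 4.1 shows that, for uniform utilities, this value tends to zero. We know of no earlier result establishing nearly full revelation in random games. Park [13] proved that generic finite games have finitely many equilibrium outcomes.

**Randomization by the receiver.** It is a familiar device to choose posteriors at which the receiver is indifferent, and to use his randomization to make the sender indifferent. It appears in Lipnowski and Ravid [11] and in the two-state example of [1, Section 2]. We use it in growing dimension.

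**Random bimatrix games.** McLennan and Berg [12] estimate the expected number of Nash equilibria through an integral formula. Bárány, Vempala and Vetta [2] find Nash equilibria by matching facets of two independent random polytopes. Our count of candidate signals draws on both ideas. Cheap talk additionally requires almost $n$ mutually compatible solutions whose posteriors average to the prior.

### 1.4 Paper Organization

Section 2 presents the model and the benchmark. Section 3 proves the main theorem. Section 4 treats a constant number of signals, and Section 5 discusses open questions. Two technical lemmas are proved in the appendices.

## 2 The Model

**Cheap talk games.** A state is drawn uniformly from a set $\Omega$ of size $n$. The sender (she) observes the state $\omega$ and sends a signal $\sigma$ from a finite set with probability $\pi(\sigma\mid\omega)$. The receiver (he) then draws an action from a lottery $s[\sigma]$ over a set $A$ of size $m$. Their utilities are $u_S,u_R:\Omega\times A\to[0,1]$.

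**Equilibrium.** As in [1], the pair $(\pi,s)$ is an *equilibrium* if two conditions hold.

- In each state, the sender only sends signals that maximize her expected utility among the signals in use.
- For each signal $\sigma$ in use, every action in the support of $s[\sigma]$ maximizes $\sum_\omega\pi(\sigma\mid\omega)u_R(\omega,a)$.

Signals with the same lottery can be merged without affecting these conditions or the utilities.

**Random games.** All values of $u_S$ and $u_R$ are independent and uniform on $[0,1]$. Both players know the realized game. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, where $m=m(n)$. Running times count operations on real numbers. We use standard concentration inequalities, for which see [4].

### 2.1 A Bound for Simple Equilibria

The *size* of an equilibrium is the sum of the support sizes of its distinct lotteries.

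**Proposition 2.1.**

*(a) W.h.p., for every $N$, every equilibrium of size $N$ gives the receiver at most $\frac12+O\big(\sqrt{N\log(nm)/n}\big)$.*

*(b) The probability that there is an equilibrium of size at least $k$ in which some player uses a pure strategy is at most $2/k!$.*

*In particular, if $\log m=o(n)$, then w.h.p. all equilibria in which some player uses a pure strategy give the receiver at most $\frac12+o(1)$.*

*Proof.* (a) We may assume $N\le n$. There are at most $(2m)^N$ lists of supports of total size $N$. For a given list, the lotteries depend on at most $N$ parameters.

Indifference of a state between two distinct lotteries is a nontrivial linear condition on its row of $u_S$. Imposing such conditions on $N+1$ states removes $N+1$ dimensions, and varying the lotteries restores at most $N$. Hence, almost surely, no choice of lotteries makes more than $N$ states indifferent.

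Now fix $u_S$. At most $nN^2$ indifference hyperplanes divide the parameter space into $n^{O(N)}$ faces, and the sender's preferences are constant on each face. In equilibrium, the receiver loses nothing by playing the first action of each support. Up to an error of $N/n$, his utility is therefore $\frac1n\sum_\omega u_R(\omega,g(\omega))$ for one of $(nm)^{O(N)}$ functions $g$ determined by $u_S$. Apply Hoeffding's inequality and a union bound over $g$ and $N$.

(b) Almost surely, the receiver has a unique best response to every nonempty set of states. So if the sender's strategy is pure, his is pure too.

Fix a set of $j$ actions. The sender's preferences almost surely partition the states among them. For exactly these actions to be used, all parts must be nonempty and each action must be the receiver's favorite on its own part. Given $u_S$, this has probability at most $m^{-j}$. Finally, $\sum_{j\ge k}\binom mjm^{-j}\le2/k!$.

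The last assertion follows by letting $k$ grow slowly. ∎

## 3 Almost Full Revelation

Our main result is the following.

**Theorem 3.1.** *Fix $c>0$ and suppose that $n^c\le m\le2^{\sqrt n}$. W.h.p., the random game has an equilibrium with the following properties.*

1. *The sender's expected utility is $1-O((\log n)^{-1/5})$ in every state.*
2. *All but an $O((\log n)^{-1/5})$ fraction of the states $\omega$ send a signal $\sigma_\omega$ with probability one. After $\sigma_\omega$, the posterior probability of $\omega$ is at least $1-m^{-1/2}$, and every action $a$ that is played satisfies $u_R(\omega,a)\ge1-m^{-1/2}$.*
3. *Each lottery has $O(\log n/\log\log n)$ actions in its support.*

*In particular, both players get $1-O((\log n)^{-1/5})$. W.h.p., such an equilibrium can be found in time $m\cdot n^{O(\log n/\log\log n)}$.*

When $m$ is polynomial in $n$, Proposition 2.1(a) shows that the size of this equilibrium is optimal up to a polylogarithmic factor.

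The proof has two parts. We first define a *certificate* for a state and show how to assemble certificates into an equilibrium. Subsection 3.1 then proves that enough certificates exist.

**Parameters.** Assume without loss of generality that $c\le1$, and set

$$\gamma=\frac c3,\qquad d=\left\lceil\frac{5\log n}{\log\log n}\right\rceil,\qquad \eta=\frac{n^\gamma}{m}.$$

Then $\eta\le m^{-2/3}\le n^{-2\gamma}$. We write $e^{O(d)}$ for a factor between $e^{-Cd}$ and $e^{Cd}$, where $C$ depends only on $c$. Such a factor is $n^{o(1)}$, whereas $d^d=n^{5+o(1)}$.

Rescaled lotteries and helper probabilities will be chosen from the sets

$$\mathcal X=\Big\{x\in[\tfrac12,2]^{d+1}:\ \sum_i x_i=d+1,\ \ P\le\prod_i x_i\le2P\Big\},$$

$$\mathcal W=\Big\{w\in[\tfrac12,2]^{d}:\ Q\le\prod_i w_i\le2Q\Big\}.$$

We write $x=(x_0,\dots,x_d)$ and measure $\mathcal X$ in the coordinates $x_1,\dots,x_d$. Without the product constraints, both sets have volume at least $d^{-O(1)}$. By the pigeonhole principle, we can choose powers of two $P,Q=e^{O(d)}$ for which this remains true.

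Define $\delta,\theta>0$, together with $\kappa_S,\kappa_R$, by

$$\kappa_S=\frac{(\delta(d+1))^{d+1}}{(d+1)!\,P}=\frac{d(d+1)}{\delta n},\qquad \kappa_R=\frac{(\theta d)^d}{d!\,Q}=\frac d{n^\gamma}.$$

Stirling's formula gives

$$\delta=\Theta\big((\log n)^{-1/5}\big),\qquad \theta=\Theta\big((\log n)^{-\gamma/5}\big),\tag{1}$$

$$\delta^{d+1}=\kappa_Se^{O(d)}=n^{-1+o(1)},\qquad\theta^d=n^{-\gamma+o(1)}.\tag{2}$$

**Three kinds of states.** We work with the *losses* $\alpha=1-u_S$ and $\beta=1-u_R$. Fix an action $a_0$, the *default*, and divide the states as follows.

- The set $H$ of *helpers* consists of the states with $\frac d{d+1}\delta\le\alpha(\omega,a_0)\le\delta$.
- The set $B$ consists of the states with $\alpha(\omega,a_0)\le\delta/2$, together with those that satisfy both $\delta/2<\alpha(\omega,a_0)\le3\delta/4$ and $\beta(\omega,a_0)\le\frac12$.
- All other states are *roots*.

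The states in $B$ will keep the receiver playing $a_0$ after the default signal. Each root will get its own signal.

**Certificates.** Fix a root $\omega$. For each action $a$, let $z_a=\beta(\omega,a)/\eta$, and call $\lfloor z_a\rfloor$ the *level* of $a$ at $\omega$. Let $A_\omega$ be the set of actions of level zero other than $a_0$.

A *candidate* is a pair $(T,J)$ with $T\subseteq H$, $|T|=d$, $J\subseteq A_\omega$ and $|J|=d+1$. Given a candidate, define for states $\nu$, actions $a$ and helpers $h$

$$\ell_\nu=\big(\alpha(\nu,a)/\delta\big)_{a\in J},\qquad r_a=\big(\beta(h,a)/\theta\big)_{h\in T},\qquad y_h=(d+1)\,\alpha(h,a_0)/\delta.$$

**Definition 3.2.** A candidate $(T,J)$ is a *certificate* for $\omega$ if there are $x\in\mathcal X$, $w\in\mathcal W$ and $t\in[d,d+1]$ such that:

- (S1) $x\cdot\ell_h=y_h$ for all $h\in T$.
- (S2) $x\cdot\ell_\omega\le(d+1)/2$.
- (S3) $x\cdot\ell_h>d+1$ for all $h\in H\setminus T$, and $x\cdot\ell_\nu>3(d+1)/4$ for all $\nu\notin H\cup\{\omega\}$.
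- (R1) $w\cdot r_a+z_a=t$ for all $a\in J$.
- (R2) $w\cdot r_a+\lfloor z_a\rfloor>t$ for all $a\notin J$.

**Proposition 3.3.** *W.h.p., every root has at least $n^{1-\gamma}$ certificates whose sets $T$ are pairwise disjoint.*

We first deduce the theorem from this proposition.

*Proof of Theorem 3.1.* Choose one certificate for each root, in turn. Call a helper *full* once it belongs to $M=\lfloor dn^\gamma\rfloor+1$ chosen certificates. At most $nd/M<n^{1-\gamma}$ helpers are ever full, so each root can choose a certificate that avoids all full helpers.

Consider the following strategies. A root $\omega$ sends $\sigma_\omega$. Each helper $h$ in its certificate sends $\sigma_\omega$ with probability $\eta w_h/\theta$. The receiver answers $\sigma_\omega$ with the lottery $x/(d+1)$ on $J$. All remaining probability goes to a default signal, which he answers with $a_0$. This is well defined, because each helper spends probability at most $2M\eta/\theta\le n^{-\gamma+o(1)}$ on the roots' signals.

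*The sender's incentives.* A root loses at most $\delta/2$ from its own signal. It loses more than $\delta/2$ from the default, and more than $3\delta/4$ from every other signal. A state in $B$ loses at most $3\delta/4$ from the default and more from every other signal. By (S1), a helper loses $\alpha(h,a_0)\le\delta$ from each signal it sends. By (S3), it loses more than $\delta$ from the others. So the sender best responds, and she loses at most $\delta$ in every state.

*The receiver's incentives.* After $\sigma_\omega$, his expected loss from action $a$ is proportional to $z_a+w\cdot r_a$. By (R1) and (R2), his best responses are exactly the actions in $J$.

For the default signal, note that $B$ depends only on the utilities of $a_0$. W.h.p. $|B|=(\frac58+o(1))\delta n$ and

$$\sum_{\nu\in B}\beta(\nu,a_0)=\big(\tfrac9{32}+o(1)\big)\delta n,\qquad\sum_{\nu\in B}\beta(\nu,a)=\big(\tfrac{10}{32}+o(1)\big)\delta n\quad\text{for all }a\ne a_0.$$

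The last estimate uses Hoeffding's inequality and $m\le2^{\sqrt n}$. The helpers add at most $|H|$ to each sum, and w.h.p. $|H|=o(\delta n)$. Hence $a_0$ is his best response.

*The remaining claims.* Only $O(\delta n)$ states are not roots. After $\sigma_\omega$, the posterior probability of $\omega$ is at least $1-2d\eta/\theta\ge1-m^{-1/2}$. Every $a\in J$ has $\beta(\omega,a)<\eta$.

To find the equilibrium, try each of the $O(d^2)$ possible pairs $(P,Q)$ and enumerate the candidates. W.h.p. $|A_\omega|\le 2n^\gamma$ for all roots, so there are $n^{O(d)}$ candidates. Each is tested by solving the linear systems (S1) and (R1), which almost surely have unique solutions (with $\sum_i x_i=d+1$), and checking $O(n+m)$ inequalities. ∎

### 3.1 Proof of Proposition 3.3: Counting Certificates

We use two geometric facts. The first is proved in Appendix A.

**Lemma 3.4.** *Let $p\in\{d,d+1\}$, $\lambda\in\{\delta,\theta\}$, $v\in[\frac12,2]^p$ and $0<t\le d+1$. Let $\xi$ be uniform on the cube $[0,1/\lambda]^p$, and put $V=(\lambda t)^p/(p!\prod_iv_i)$. The following hold uniformly in $v$ and $t$.*

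*(a) The cube contains a $1-o(1)$ fraction of the simplex $\{\xi\ge0:v\cdot\xi=t\}$.*

*(b) $(1-o(1))V\le\Pr(v\cdot\xi\le t)\le V$. If $t\ge d$, then $\Pr(t-1\le v\cdot\xi\le t)=\Omega(V)$.*

*(c) $\mathbb E\big[\|\xi\|_2\,\mathbf 1\{v\cdot\xi\le t\}\big]=O(\sqrt d\,V)$.*

The second is *Busemann's random simplex inequality* [5; 14, Section 8.6]. Let $\xi_1,\dots,\xi_d$ be independent and uniform on a convex body $K\subset\mathbb R^d$. Among bodies of a given volume, $\mathbb E|\det(\xi_1,\dots,\xi_d)|$ is minimized by a ball centered at the origin. For the unit ball, this expectation is $e^{O(d)}$ and the volume is $d^{-d/2}e^{O(d)}$. Therefore

$$\mathbb E|\det(\xi_1,\dots,\xi_d)|\ge\operatorname{vol}(K)\,d^{d/2}e^{O(d)}.\tag{3}$$

**Conditioning.** Reveal the set $H$. For each state outside $H$, also reveal its two losses at $a_0$ and the levels of all actions. This determines the roots. By Chernoff's bound, the following hold w.h.p.:

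- $d/(2\kappa_S)\le|H|\le2d/\kappa_S$.
- At every root, $|A_\omega|\ge n^\gamma/2$, and each of the levels $0,\dots,d+1$ contains at most $2n^\gamma=2d/\kappa_R$ actions.

Fix such an outcome and a root $\omega$. All probabilities below are conditional on it. The following variables are still independent: $y_h$ for $h\in H$, which are uniform on $[d,d+1]$; and $z_a$ for $a\in A_\omega$, all $\alpha(\nu,a)$ with $a\ne a_0$, and all $\beta(h,a)$ with $h\in H$, which are uniform on $[0,1]$.

Whether $(T,J)$ is a certificate depends only on the columns $J$ of $\alpha$, the rows $T$ of $\beta$, and the variables $(y_h)_{h\in T}$ and $(z_a)_{a\in J}$. In particular, candidates that share no helper and no action depend on disjoint sets of variables. This is the reason for the rounding in (R2).

Let $L=\lceil2/\gamma\rceil$. Split each of $H$ and $A_\omega$ into $L$ nearly equal parts, and pair the parts into $L$ *blocks*. Let $Z$ be the number of certificates within one given block, and put

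$$\Lambda=d^d\delta^{d+1}.$$

#### Step 1: Lower-Bounding the Expected Number of Certificates

Fix a candidate. Its sender's conditions and its receiver's conditions are independent, so we treat them separately.

**The receiver's conditions.** Given $(r_a)_{a\in J}$, change variables from $(z_a)_{a\in J}$ to the solution $(w,t)$ of (R1). For any fixed $a'\in J$, the Jacobian is $\mathcal D=|\det(r_a-r_{a'})_{a\in J\setminus\{a'\}}|$. For fixed $(w,t)$, condition (R2) involves only actions outside $J$. The probability that the receiver's conditions can be met is thus

$$\int_{\mathcal W\times[d,d+1]}\mathbb E\Big[\mathcal D\prod_{a\in J}\mathbf 1\{t-1\le w\cdot r_a\le t\}\Big]\ \Pr\big(\text{(R2) holds at }(w,t)\big)\,dw\,dt.\tag{4}$$

By Lemma 3.4(b), each indicator equals one with probability $\Omega(\kappa_R)$. Conditional on these events, the vectors $r_a$ are independent and uniform on a convex body of volume $\Theta(\kappa_R\theta^{-d})=e^{O(d)}$. Fix $r_{a'}$ and apply (3) to the translated body. The expectation in (4) is then at least $\kappa_R^{d+1}d^{d/2}e^{O(d)}$.

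An action of level $b>t$ cannot violate (R2). By Lemma 3.4(b), an action of level $b\le t$ violates it with probability

$$O\big(\kappa_R(1-b/t)^d\big)=O\big(\kappa_Re^{-b/2}\big).$$

These events are independent. Each has probability $o(1)$, and their probabilities sum to $O(d)$. So (R2) holds with probability at least $e^{O(d)}$, and (4) is at least $\kappa_R^{d+1}d^{d/2}e^{O(d)}$.

**The sender's conditions.** For $\xi\in\mathbb R^{d+1}$, let $\Gamma\xi=(\xi_i-\xi_0)_{i=1}^d$. Change variables from $(y_h)_{h\in T}$ to the solution $x$ of (S1) with $\sum_ix_i=d+1$. The probability that the sender's conditions can be met is

$$\int_{\mathcal X}\mathbb E\Big[|\det(\Gamma\ell_h)_{h\in T}|\prod_{h\in T}\mathbf 1\{d\le x\cdot\ell_h\le d+1\}\Big]\ \Pr\big(\text{(S2), (S3) hold at }x\big)\,dx.\tag{5}$$

Let $F$ be the part of the simplex $\{\xi\ge0:x\cdot\xi=d+1\}$ that lies in $[0,1/\delta]^{d+1}$. Restrict each $\ell_h$ to the form $\rho_h\xi_h$, with $\xi_h\in F$ and $\frac d{d+1}\le\rho_h\le1$. By Lemma 3.4(a), this has probability $\Omega(\kappa_S)$ for each $h$. Conditionally, the vectors $\xi_h$ are independent and uniform on $F$, and $\prod_h\rho_h\ge1/e$.

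The map $\Gamma$ is injective on the simplex. The image of the simplex contains the origin and the points $\frac{d+1}{x_i}e_i$ for $1\le i\le d$. Hence

$$\operatorname{vol}(\Gamma F)\ge(1-o(1))\frac{((d+1)/2)^d}{d!}=e^{O(d)}.$$

By (3), the expectation in (5) is at least $\kappa_S^dd^{d/2}e^{O(d)}$.

For fixed $x$, the conditions in (S2) and (S3) concern distinct rows and are independent. Condition (S2) has probability $\Omega(2^{-d}\kappa_S)$. Each condition in (S3) fails with probability $o(1)$, and by (1) these probabilities sum to at most

$$|H|\kappa_S+n(3/4)^{d+1}\kappa_S=O(d).$$

So (5) is at least $\kappa_S^{d+1}d^{d/2}e^{O(d)}$.

**Summing over candidates.** Since $\binom Nq\ge(N/q)^q$, a block contains at least $\kappa_S^{-d}\kappa_R^{-d-1}e^{O(d)}$ candidates. Multiplying the three estimates and using (2), we get

$$\mathbb EZ\ge d^d\kappa_Se^{O(d)}=\Lambda e^{O(d)}.\tag{6}$$

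#### Step 2: Upper-Bounding the Number of Overlapping Pairs

Call a candidate *locally valid* if it satisfies Definition 3.2 with (S3) and (R2) omitted. This depends only on its *local variables*: $\alpha$ on $(T\cup\{\omega\})\times J$, $\beta$ on $T\times J$, $(y_h)_{h\in T}$ and $(z_a)_{a\in J}$.

Condition on the local variables of $(T,J)$. Let $(T',J')$ be a candidate with $|T\cap T'|=i$ and $|J\cap J'|=j$. We bound the probability that $(T',J')$ is locally valid. The vectors $\ell_\nu$ and $r_a$ now refer to $(T',J')$, and $[\cdot]$ denotes the indicator of a condition.

We need two elementary observations.

- (O1) A sum of $q$ independent uniform variables on $[0,1/\lambda]$ is at most $2(d+1)$ with probability at most $(2\lambda(d+1))^q/q!\le\lambda^qe^{2d+2}$.
- (O2) A $q$-dimensional affine section of a box in $\mathbb R^{d+1}$ with sides at most $2$ has $q$-dimensional volume at most $e^{O(d)}$. Indeed, by the Cauchy–Binet formula, projection onto some $q$ coordinates shrinks its volume by a factor of at most $\binom{d+1}q^{1/2}$.

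**The receiver's equations.** First reveal the remaining entries of $r_a$ for the $j$ shared actions. Suppose that $j>0$ and pick one shared action. Since all weights are at least $\frac12$, (R1) forces its $d-i$ new entries to have sum at most $2(d+1)$. By (O1), this has probability at most $\theta^{d-i}e^{O(d)}$.

The $j$ shared equations are almost surely linearly independent. They confine $(w,t)$ to an affine subspace of dimension $q=d+1-j$. The variables $r_a,z_a$ of the other $q$ actions have not been revealed. Change variables as in (4), using orthonormal coordinates on this subspace. By Hadamard's inequality, the Jacobian is at most $\prod_{a\in J'\setminus J}(1+\|r_a\|_2)$. Lemma 3.4(b,c) and (O2) bound the resulting integral by $(\sqrt d\,\kappa_R)^qe^{O(d)}$. Altogether, (R1) can be met with probability at most

$$e^{O(d)}\,(\sqrt d\,\kappa_R)^{d+1-j}\ \theta^{(d-i)[j>0]}.\tag{7}$$

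**The sender's equations.** Reveal the remaining entries of $\ell_\omega$, and of $\ell_h$ for the $i$ shared helpers. In each of these rows, (S1) or (S2) forces the $d+1-j$ new entries to have sum at most $2(d+1)$. Apply (O1) to the root and, if $i>0$, to one shared helper.

The shared equations and $\sum_ax_a=d+1$ almost surely confine $x$ to an affine subspace of dimension $d-i$. Treat the other $d-i$ helpers by the same change of variables and Hadamard bound. Then (S1) and (S2) can be met with probability at most

$$e^{O(d)}\,(\sqrt d\,\kappa_S)^{d-i}\ \delta^{(d+1-j)(1+[i>0])}.\tag{8}$$

**Summing over candidates.** The number of candidates $(T',J')$ with overlap $(i,j)$ is at most

$$2^{2d+1}\frac{|H|^{d-i}}{(d-i)!}\cdot\frac{|A_\omega|^{d+1-j}}{(d+1-j)!}\le e^{O(d)}\kappa_S^{-(d-i)}\kappa_R^{-(d+1-j)},$$

where we used $(2d)^q/q!\le e^{2d}$. By (7) and (8), the conditional expected number of locally valid ones is at most

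$$e^{O(d)}\,d^{\,d-(i+j)/2}\ \theta^{(d-i)[j>0]}\ \delta^{(d+1-j)(1+[i>0])}.$$

By (1), both $\theta^{-1}$ and $\delta^{-2}$ are at most $\sqrt d$ for large $n$. Thus $d^{-i/2}$ absorbs $\theta^{-i}$, and $d^{-j/2}$ absorbs $\delta^{-2j}$. The last display is therefore at most

$$e^{O(d)}\,\Lambda\ \theta^{d[j>0]}\ \delta^{(d+1)[i>0]}.$$

The same computation with no first candidate shows that the expected number of locally valid candidates is at most $\Lambda e^{O(d)}$. By (2) and (6), the expected number of ordered pairs of certificates with overlap $(i,j)$ is at most

$$n^{-[i>0]-\gamma[j>0]+o(1)}\,(\mathbb EZ)^2.\tag{9}$$

This bound is uniform in $i$ and $j$, and it includes the case of two equal certificates.

#### Step 3: Finding Disjoint Certificates for Every Root

Candidates with $i=j=0$ are independent. Summing (9) over the $O(d^2)$ other overlaps gives

$$\operatorname{Var}Z\le n^{-\gamma+o(1)}(\mathbb EZ)^2.$$

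Let $D$ count the ordered pairs of certificates in the block that share a helper, including equal pairs. By (9), $\mathbb ED\le n^{-1+o(1)}(\mathbb EZ)^2$. The inequalities of Chebyshev and Markov show that, with probability at least $1-n^{-\gamma+o(1)}$,

$$Z\ge\tfrac12\mathbb EZ\qquad\text{and}\qquad D\le\tfrac14n^{\gamma-1}(\mathbb EZ)^2.$$

Join two distinct certificates by an edge when they share a helper. This graph has average degree $D/Z-1$. By Turán's theorem, it has an independent set of size at least $Z^2/D\ge n^{1-\gamma}$.

The $L$ blocks depend on disjoint sets of variables. All of them fail with probability at most $n^{-\gamma L+o(1)}\le n^{-2+o(1)}$. A union bound over the roots completes the proof. ∎

## 4 A Tractable Case: A Constant Number of Signals

Proposition 2.1 shows that only large equilibria can benefit the receiver substantially. The sender is well served by small ones, and these can be found efficiently.

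**Theorem 4.1.** *Fix $k\ge2$ and $0<\varepsilon<\frac12$. Suppose that $m\to\infty$ and $\log m=o(n)$. The following hold w.h.p.*

1. *There is an equilibrium with at most $k$ signals, each answered by a lottery over at most two actions, that gives the sender at least $\frac k{k+1}-2\varepsilon$. It can be found in time polynomial in $n$ and $m$.*
2. *No strategy profile with $k$ signals gives the sender more than $\frac k{k+1}+\varepsilon$.*

A *frame* is an ordered tuple $f=(a_1,b_1,\dots,a_k,b_k)$ of distinct actions. Given $t\in[0,\varepsilon]^k$, let $x_j$ be the lottery that plays $b_j$ with probability $t_j$ and $a_j$ otherwise. Let $\Pi^f(t)$ be the set of the sender's best-response policies when each signal $j$ is answered by $x_j$.

An action *wins at* $(f,j,t)$ if, for some $\pi\in\Pi^f(t)$, it maximizes

$$G_j(\pi,a)=\sum_\omega\pi(j\mid\omega)\big(u_R(\omega,a)-\tfrac12\big).$$

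The *cell* $C^f_j(t)\subseteq[0,1]^A$ is the set of sender's utility vectors that weakly prefer $x_j$ to the other $k-1$ lotteries. For every $t$, it contains all vectors that exceed $\frac12$ at $a_j,b_j$ and are below $\frac12$ on the rest of $f$. So its volume is at least $4^{-k}$.

The next lemma says that noticeably different cells have different winners. It is an instance of the well-known sensitivity of random maximizers to perturbations (see [7]). The proof is in Appendix B.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, fix $\rho>0$. For any two frames $f,f'$, the following holds with probability $1-o(1)$, uniformly in the frames. Whenever the symmetric difference of $C^f_j(t)$ and $C^{f'}_{j'}(t')$ has volume at least $\rho$, no action wins at both $(f,j,t)$ and $(f',j',t')$.*

*Proof of Theorem 4.1.* Fix $M$ disjoint closed intervals $I_1,\dots,I_M\subset(0,\varepsilon)$ of positive length.

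The cell $C_j^f(t)$ has a facet that is not on the boundary of the cube. The inner normal of any such facet is proportional to some $x_j-x_i$, whose positive part is $x_j$. Since $t_j<\frac12$, the cell determines $t_j$. By compactness, there is $0<\rho\le4^{-k}$, independent of $n$ and $m$, such that two cells differ by volume at least $\rho$ whenever $t_j$ and $t'_{j'}$ lie in different intervals or are opposite endpoints of one interval.

**Producing ties.** Call a frame $(a_1^*,b_1^*,\dots,a_k^*,b_k^*)$ an *$l$-reply* to $f$ if there are $t\in I_l^k$ and $\pi\in\Pi^f(t)$ such that both $a_j^*$ and $b_j^*$ maximize $G_j(\pi,\cdot)$, for every $j$. A frame that is its own $l$-reply yields an equilibrium. We first show that each given $f$ has an $l$-reply with probability $1-o(1)$.

Assume the conclusion of Lemma 4.2 for $f'=f$. Let $E_j$ be the set of actions that win at $(f,j,t)$ for some $t\in I_l^k$ with $t_j=\min I_l$. No action in $E_j$ wins there when $t_j=\max I_l$. Define

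$$g_j(\pi)=\max_{a\in E_j}G_j(\pi,a)-\max_{a\notin E_j}G_j(\pi,a).$$

For $\pi\in\Pi^f(t)$, this is positive when $t_j=\min I_l$ and negative when $t_j=\max I_l$. Apply Kakutani's theorem to

$$(t,\pi)\mapsto\big\{\operatorname{proj}_{I_l^k}(t+g(\pi))\big\}\times\Pi^f(t).$$

At a fixed point, the signs exclude both endpoints for every $t_j$, so $g(\pi)=0$. Each signal therefore has two distinct best responses. The cells of different signals have disjoint interiors, so the lemma shows that all $2k$ actions are distinct. They form an $l$-reply.

**Finding a frame that replies to itself.** For each $f$ and $l$, independently choose a uniformly random $l$-reply $\phi_l(f)$, if one exists. Let $Y$ count the pairs $(f,l)$ with $\phi_l(f)=f$.

Permuting the columns of $u_R$ alone preserves the distribution of the game and relabels all replies simultaneously. Hence $\phi_l(f)$, conditional on being defined, is uniform over all frames. It follows that $\mathbb EY=M-o(1)$.

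The pairs of frames fall into at most $c_k$ orbits under permutations of $A$, where $c_k$ depends only on $k$. For $(f,f')$ in an orbit $\mathcal O$, the same symmetry gives

$$\Pr\big(\phi_l(f)=f,\ \phi_{l'}(f')=f'\big)=\frac{\Pr\big((\phi_l(f),\phi_{l'}(f'))\in\mathcal O\big)}{|\mathcal O|}.$$

For given $l,l'$, each orbit thus contributes at most $1$ to $\mathbb EY^2$. If $l\ne l'$, Lemma 4.2 shows that the two replies share an action with probability $o(1)$. In that case every orbit other than that of disjoint frames contributes $o(1)$. Therefore $\mathbb EY^2\le M^2+c_kM+o(1)$, and

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac M{M+c_k}-o(1).$$

Since $M$ is arbitrary, w.h.p. some frame and some $t\in[0,\varepsilon]^k$ support an equilibrium.

**The sender's utility.** By Hoeffding's inequality and $\log m=o(n)$, w.h.p.

$$\frac1n\sum_\omega\max_{j\le k}u_S(\omega,a_j)=\frac k{k+1}+o(1)$$

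simultaneously for all distinct $a_1,\dots,a_k$. Our equilibrium gives the sender at least this value minus $\varepsilon$. Her best-response utility is a convex function of the $k$ lotteries, so its maximum is attained at pure actions. This proves the bounds in both parts.

**The algorithm.** Enumerate the at most $m^{2k}$ frames. For each frame, the sender's indifference hyperplanes divide $[0,\varepsilon]^k$ into polynomially many faces, and $\Pi^f(t)$ is constant on each face.

For a pair of signals $j,j'$, each state is indifferent along a line in the $(t_j,t_{j'})$-plane. Almost surely no three of these lines meet, so at most $k^2$ states are indifferent at any $t$. On each face, the receiver's constraints therefore form a linear feasibility problem in a bounded number of variables. Solving all these problems takes polynomial time. ∎

## 5 Discussion

**The amount of randomization.** Theorem 3.1 uses lotteries over $O(\log n/\log\log n)$ actions, and Proposition 2.1 shows that pure actions do not suffice. We have not proved a lower bound between the two. The count $d^d/n$ suggests that $\log n/\log\log n$ is the right order for square games.

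**Average-case complexity.** For square games, an equilibrium that is nearly optimal for the sender can be found in polynomial time. For the receiver and for social welfare, our algorithm is only quasi-polynomial. It is open whether this gap is real.

**Other random games.** Our proofs use the independence of the two utility matrices, and Section 3 also uses exact volume formulas for the uniform distribution. It would be interesting to know how much negative correlation almost full revelation can withstand. Another open case is a fixed number of actions and a growing number of states, where neither theorem applies.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.4

(a) The fraction of the simplex on which $\xi_i>1/\lambda$ is

$$\max\{0,\,1-v_i/(\lambda t)\}^{p-1}\le e^{-1/(3\lambda)}$$

for large $n$. By (1), $1/\lambda$ grows as a positive power of $\log n$. Hence $pe^{-1/(3\lambda)}=o(1)$.

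(b) The density of $\xi$ is $\lambda^p$, and the solid simplex $\{\xi\ge0:v\cdot\xi\le t\}$ has volume $t^p/(p!\prod_iv_i)$. This gives the upper bound.

The cone from the origin over the set in (a) lies in the cube, and it has probability $(1-o(1))V$. For $t\in[d,d+1]$, a fraction $1-(1-1/t)^p=\Omega(1)$ of this cone satisfies $v\cdot\xi\ge t-1$.

(c) A uniform point of the solid simplex satisfies

$$\mathbb E\xi_i^2=\frac{2t^2}{v_i^2(p+1)(p+2)}=O(1).$$

Its expected norm is therefore $O(\sqrt d)$. Restricting the integral to the cube only decreases it. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

Two frames can overlap in only boundedly many ways, so uniformity follows by symmetry. Fix a small $\zeta\in(0,\rho/8)$.

**Discretizing the cells.** Divide $[0,\varepsilon]^k$ into finitely many boxes. Choose them so small that, for each box, each of the two frames and each signal, the union and the intersection of the corresponding cells differ in volume by at most $\zeta$. Let $U$ and $S$ be the sets of states whose sender's utility vectors lie in this union and this intersection, respectively.

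By the law of large numbers, w.h.p. the proportions of states in all these sets, and in their pairwise intersections, are within $o(1)$ of the corresponding volumes. Condition on such a matrix $u_S$. In particular, $|S|\ge4^{-k}n/2$ and $|U\setminus S|\le2\zeta n$. Write

$$G(S,a)=\sum_{\omega\in S}\big(u_R(\omega,a)-\tfrac12\big),\qquad \bar G(S,a)=\frac{G(S,a)}{\sqrt{|S|/12}}.$$

**The error within a box.** Let $S_t$ be the set of states in the cell at $t$, so that $S\subseteq S_t\subseteq U$. Cells are defined by $k-1$ halfspaces in $2k$ coordinates, so the sets $S_t\setminus S$ have bounded VC dimension. The maximal inequality for VC classes [4, Chapter 13] gives, for each action $a$,

$$\mathbb E\sup_t|G(S_t\setminus S,a)|=O(\sqrt n).$$

This supremum depends on at most $2\zeta n$ independent entries, and each can change it by at most one. By McDiarmid's inequality, it exceeds its mean by $\sqrt{2\zeta n\log m}$ with probability at most $m^{-2}$.

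As noted in Section 4, almost surely at most $k^2$ states are indifferent at any $t$. Since $m\to\infty$, w.h.p.

$$|G_j(\pi,a)-G(S,a)|\le2\sqrt{\zeta n\log m}\tag{10}$$

for all actions $a$, all $t$ in the box and all $\pi\in\Pi^f(t)$. This holds simultaneously for all boxes and signals, and for both frames.

**Winners have high scores.** Cramér's moderate deviation theorem gives $\Pr(\bar G(S,a)\ge y)=e^{-(1+o(1))y^2/2}$ when $y\to\infty$ and $y=o(\sqrt n)$. The actions are independent and $\log m=o(n)$. So w.h.p. $\max_a\bar G(S,a)\ge(1-\zeta)\sqrt{2\log m}$. By (10), every action that wins somewhere in the box satisfies

$$\bar G(S,a)\ge\big(1-O(\sqrt\zeta)\big)\sqrt{2\log m},\tag{11}$$

where the implied constant depends only on $k$.

**No action has two high scores.** Suppose that two cells differ by volume at least $\rho$, and let $S,S'$ be the sets associated with them. Then $|S\triangle S'|\ge\rho n/2$, so we may assume that $|S\setminus S'|\ge\rho n/4$. The correlation between $\bar G(S,a)$ and $\bar G(S',a)$ is

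$$\frac{|S\cap S'|}{\sqrt{|S||S'|}}\le\sqrt{1-\rho/4}\le1-\rho/8.$$

Their average thus has variance at most $1-\rho/16$.

A uniform variable $u$ on $[0,1]$ satisfies $\mathbb Ee^{\lambda(u-1/2)}\le e^{\lambda^2/24}$ for all real $\lambda$. The average is therefore sub-Gaussian with variance proxy $1-\rho/16$. By a union bound, w.h.p. it is at most

$$\big(\sqrt{1-\rho/16}+o(1)\big)\sqrt{2\log m}$$

for every action and each of the finitely many such pairs $S,S'$. If $\zeta$ is small enough in terms of $\rho$ and $k$, no action satisfies (11) for both sets. ∎
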